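\documentclass{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\grad}{\operatorname{grad}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Palais-Smale Condition for Variational Collision Avoidance on Riemannian Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Goodman and Colombo: on a complete Riemannian manifold, the action of the variational collision avoidance problem satisfies the Palais-Smale condition for every non-negative $C^1$ potential. We develop the curves of a Palais-Smale sequence into Euclidean space, and test the first variation with the difference of two developments, corrected by a cubic polynomial. A single inequality then shows that the developed accelerations form a Cauchy sequence. The argument needs no weak convergence, no gradient of the action and no embedding of the manifold. We also recover the existence of global minimizers and the safety guarantee for them.
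\end{abstract}

\section{Introduction}

A common way to plan a trajectory on a curved configuration space is to minimize its total squared covariant acceleration, with positions and velocities prescribed at both ends. The critical curves are the Riemannian cubics \cite{NHP, CS}. Adding an artificial potential to the action steers the trajectory away from obstacles \cite{BCC} or, when several agents move at once, keeps the agents apart.

For multi-agent systems, Goodman and Colombo \cite[Theorem 4.3]{GC} proved that the action satisfies the Palais-Smale condition whenever the manifold is complete and the potential is $C^1$ and non-negative. From this theorem they obtain the minimizers to which their safety guarantees apply. They follow the approach of Giamb\`o, Giannoni and Piccione \cite{GGP1, GGP2} to Riemannian polynomials. A weak $H^2$ limit is first extracted by estimates in charts. The acceleration is then split into four vector fields: one coming from the gradient of the action, two solutions of auxiliary differential equations, and a remainder, which is identified by the fundamental lemma of the calculus of variations and bounded separately.

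Two other routes to such results are known. Schrader \cite{Schrader} treats smooth higher-order Lagrangians through a criterion of El\'iasson, which he verifies by estimating the second derivative of the action in exponential charts. Alternatively, as Palais \cite{Palais} did for geodesics, one can embed the manifold in a Euclidean space and test the first variation with a difference of curves. That difference is not tangent to the space of curves, so it has to be projected and its normal part estimated; see \cite[Theorem 2.1]{FSSM} for a recent abstract version. The existence of minimizers alone also follows from lower semicontinuity \cite{GGP1, GC2}, but this does not give the Palais-Smale condition.

Our aim is to avoid these constructions by using parallel frames. They identify all tangent spaces of the space of curves isometrically with one Hilbert space, and they give the leading term of the first variation constant coefficients. The first variations at two different curves can then be subtracted directly. The contributions are the following. (i) We prove the theorem of Goodman and Colombo, under their hypotheses, from the Arzel\`a-Ascoli theorem and one explicit test function. (ii) We show that the same set-up yields the existence and regularity of minimizers and the safety guarantee \cite[Proposition 2]{GC}. No result of \cite{GC} is used in the proofs.

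The ingredients are classical. The development of a curve is due to Cartan (see \cite{KN}), and is familiar in interpolation as unrolling \cite{JK, HSL}. Parallel transport gives a priori bounds for splines in \cite{HW}. The work of Langer and Singer \cite{LS1, LS2} on elastic curves, which encodes a curve by its tangent indicatrix, is a precedent for changing the unknown when verifying the Palais-Smale condition. Testing with a difference is the standard argument in a Hilbert space (compare \cite[Chapter II, Proposition 2.2]{Struwe}). Our first step, which confines the curves to a compact ball by bounding their speed, is shared with \cite{GC, Schrader}. What we add is the choice of test function, which makes the Hilbert space argument apply as it stands.

The paper is organized in four further sections. Section \ref{Sec: background} recalls Sobolev curves and their developments. Section \ref{Sec: problem} states the variational problem and writes its first variation in a parallel frame. Section \ref{Sec: PS} proves the Palais-Smale condition in Theorem \ref{PS}, and then the existence of minimizers. Section \ref{Sec: avoidance} treats collision avoidance.

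\section{Sobolev Curves and their Developments}\label{Sec: background}

Let $(M,g)$ be a complete connected Riemannian manifold of dimension $m$, with norm $\|\cdot\|$, Levi-Civita connection $\nabla$ and curvature $R(X,Y)Z=\nabla_X\nabla_YZ-\nabla_Y\nabla_XZ-\nabla_{[X,Y]}Z$. In a chart, the covariant derivative of a vector field $W$ along a curve $q$ is
\begin{equation}\label{christoffel}
\frac{DW}{dt}=\dot W+\Gamma_q(\dot q,W),
\end{equation}
where $\Gamma_p$ is bilinear and depends smoothly on $p$. We give $TM$ the \textit{Sasaki metric} \cite{Sasaki}, in which the curve $t\mapsto W(t)\in TM$ has squared speed $\|\dot q\|^2+\|\frac{DW}{dt}\|^2$. Thus a parallel field moves in $TM$ at the same speed as its base curve.

Fix $T>0$. We write $|\cdot|$ for the Euclidean norm, and $(\cdot,\cdot)$ and $\|\cdot\|_2$ for the inner product and norm of $L^2=L^2([0,T];\R^m)$. The space $H^2_0$ consists of those $x\in H^2([0,T];\R^m)$ for which $x$ and $\dot x$ vanish at $0$ and at $T$.

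A curve $q:[0,T]\to M$ is of class $H^2$ if it is $C^1$ and its coordinate expressions are $H^2$. Given $v^0\in T_{q^0}M$ and $v^T\in T_{q^T}M$, let $\Omega$ be the Hilbert manifold of $H^2$ curves with
\begin{equation}\label{bc}
q(0)=q^0,\qquad \dot q(0)=v^0,\qquad q(T)=q^T,\qquad \dot q(T)=v^T.
\end{equation}
Convergence $q^n\to q$ in $\Omega$ means uniform convergence together with $H^2$ convergence in coordinates, on each of finitely many closed intervals which cover $[0,T]$ and which $q$ maps into charts. The space $T_q\Omega$ is formed by the $H^2$ fields $X$ along $q$ such that $X$ and $\frac{DX}{dt}$ vanish at both ends. As in \cite{GC}, it carries the norm
$$\|X\|_{T_q\Omega}^2=\int_0^T\Big\|\frac{D^2X}{dt^2}\Big\|^2dt.$$

Fix an orthonormal basis of $T_{q^0}M$. Its parallel transport along $q\in\Omega$ is the \textit{parallel frame} of $q$, which we view as a family of linear isometries $P(t):\R^m\to T_{q(t)}M$. In a chart, $P$ solves the linear equation $\dot P=-\Gamma_q(\dot q,P)$, whose coefficients are $H^1$. Hence $P$ is of class $H^2$, and $\frac{D}{dt}(Px)=P\dot x$ for every $x\in H^1([0,T];\R^m)$. It follows that
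\begin{equation}\label{tangent}
T_q\Omega=\{Px \ : \ x\in H^2_0\},\qquad \|Px\|_{T_q\Omega}=\|\ddot x\|_2.
\end{equation}
The \textit{development} of $q$ is the $H^2$ curve $y(t)=\int_0^tP(\tau)^{-1}\dot q(\tau)\,d\tau$ in $\R^m$. It satisfies
\begin{equation}\label{development}
\dot q=P\dot y,\qquad \frac{D\dot q}{dt}=P\ddot y.
\end{equation}
Note that $y(0)=0$ and $\dot y(0)=P(0)^{-1}v^0$ are the same for all $q\in\Omega$.

\section{The Variational Problem for Multi-agent Systems}\label{Sec: problem}

We take the setting of \cite{GC}. There are $s$ agents on a complete connected Riemannian manifold $Q$ with distance $d$. They are the vertices of an undirected graph with edge set $\mathcal{E}$, and $\mathcal{N}_i$ denotes the set of neighbors of agent $i$. Each edge carries a non-negative $C^1$ potential $V_{ij}=V_{ji}$ on $Q\times Q$, symmetric in its two arguments. The action is
\begin{equation}\label{J}
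J(q_1,\dots,q_s)=\frac12\sum_{i=1}^s\int_0^T\Big(\Big\|\frac{D\dot q_i}{dt}\Big\|^2+\frac12\sum_{j\in\mathcal{N}_i}V_{ij}(q_i,q_j)\Big)dt.
\end{equation}

\textit{Problem:} Minimize $J$ over all $s$-tuples of $H^2$ curves in $Q$ with given positions and velocities at times $0$ and $T$.

\vspace{.2cm}

We regard $q=(q_1,\dots,q_s)$ as one curve in the Riemannian product $M=Q^s$, which is complete and connected. The domain of $J$, with the product Hilbert structure used in \cite[Section 4]{GC}, is then exactly the manifold $\Omega$ of Section \ref{Sec: background}. By \eqref{development},
\begin{equation}\label{JU}
J(q)=\frac12\|\ddot y\|_2^2+\int_0^TU(q)\,dt,\qquad U(p):=\frac14\sum_{i=1}^s\sum_{j\in\mathcal{N}_i}V_{ij}(p_i,p_j),
\end{equation}
and $U$ is a non-negative $C^1$ function on $M$. The classical first variation formula \cite{NHP, CS} reads as follows in a parallel frame.

\begin{proposition}\label{variation}
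For $q\in\Omega$ and $x\in H_0^2$,
\begin{equation}\label{dJ}
\mathbf{d}J(q)(Px)=(\ddot y,\ddot x)+(f,x),\qquad\text{where}\quad f:=P^{-1}\big(R(P\ddot y,\dot q)\dot q+\grad U(q)\big).
\end{equation}
\end{proposition}

\textit{Proof:} In a chart, the integrand of \eqref{J} is a quadratic polynomial in $\ddot q$ whose coefficients are $C^1$ functions of $(q,\dot q)$. Since $H^2$ embeds in $C^1$, the functional $J$ is $C^1$ and may be differentiated under the integral sign. For a smooth variation $q_r$ with variational field $X$,
$$\frac{D}{\partial r}\frac{D\dot q_r}{\partial t}\Big|_{r=0}=\frac{D}{\partial t}\frac{D\dot q_r}{\partial r}\Big|_{r=0}+R(X,\dot q)\dot q=\frac{D^2X}{dt^2}+R(X,\dot q)\dot q.$$
In coordinates this is a pointwise identity in $q$, $X$ and their first two derivatives, so it holds almost everywhere for $H^2$ data. Therefore
$$\mathbf{d}J(q)X=\int_0^T\Big[g\Big(\frac{D\dot q}{dt},\frac{D^2X}{dt^2}+R(X,\dot q)\dot q\Big)+g\big(\grad U(q),X\big)\Big]dt.$$
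Now put $X=Px$, and use \eqref{development} and the symmetry $g(A,R(X,\dot q)\dot q)=g(R(A,\dot q)\dot q,X)$.\hfill$\square$

\section{The Palais-Smale condition and global minimizers}\label{Sec: PS}

We first recall the property to be proved.

\begin{definition}
The functional $J$ satisfies the Palais-Smale condition on $\Omega$ if every sequence $\{q^n\}_{n\ge1}\subset\Omega$ with
$$\sup_nJ(q^n)<+\infty\qquad\text{and}\qquad\epsilon_n:=\|\mathbf{d}J(q^n)\|_{T_{q^n}\Omega^\ast}\to0$$
has a subsequence that converges in $\Omega$. Such sequences are called Palais-Smale sequences.
\end{definition}

We write $P^n$, $y^n$ and $f^n$ for the frame, the development and the function in \eqref{dJ} that belong to $q^n$. The next lemma collects the consequences of a bound on the action.

\begin{lemma}\label{compactness}
Let $\{q^n\}\subset\Omega$ satisfy $\sup_nJ(q^n)<+\infty$. Then $\{\ddot y^n\}$ and $\{f^n\}$ are bounded in $L^2$. Along a subsequence, $y^n$ converges in $C^1$, the frames $P^n$ converge uniformly, and $q^n$ converges in $C^1$ to a curve $q$ satisfying \eqref{bc}.
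\end{lemma}

\textit{Proof:} Let $c=2\sup_nJ(q^n)$. Since $U\ge0$, we have $\|\ddot y^n\|_2^2\le c$, and the Cauchy-Schwarz inequality gives
\begin{equation}\label{speed}
|\dot y^n(t)-\dot y^n(\tau)|\le\sqrt{c\,|t-\tau|},\qquad\|\dot q^n(t)\|=|\dot y^n(t)|\le\|v^0\|+\sqrt{cT}=:\rho.
\end{equation}
So the curves stay in the closed ball $K$ of radius $\rho T$ about $q^0$, which is compact by the Hopf-Rinow theorem. Both $R$ and $\grad U$ are bounded on $K$. Hence $|f^n|\le\text{const}\cdot(1+|\ddot y^n|)$, and $\{f^n\}$ is bounded in $L^2$.

Each vector of the frame $P^n$ is parallel, so it traces a $\rho$-Lipschitz curve in the compact set of unit vectors over $K$. By this and \eqref{speed}, the Arzel\`a-Ascoli theorem gives a subsequence along which $P^n$ and $\dot y^n$ converge uniformly. Then so do the primitives $y^n$, the base points $q^n$ and the velocities $\dot q^n=P^n\dot y^n$. The conditions \eqref{bc} pass to the $C^1$ limit.\hfill$\square$

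\begin{theorem}\label{PS}
The action $J$ satisfies the Palais-Smale condition on $\Omega$.
\end{theorem}

\textit{Proof:} Let $\{q^n\}$ be a Palais-Smale sequence. Pass to the subsequence of Lemma \ref{compactness}, and let $C=\sup_n\|f^n\|_2$. By \eqref{tangent} and \eqref{dJ},
\begin{equation}\label{almost}
|(\ddot y^n,\ddot x)|\le\epsilon_n\|\ddot x\|_2+C\|x\|_2\qquad\text{for all }n\text{ and all }x\in H_0^2.
\end{equation}
Given $n$ and $k$, put $z=y^n-y^k$, so that $z(0)=\dot z(0)=0$. The cubic polynomial
$$h(t)=\frac{t^2(3T-2t)}{T^3}\,z(T)+\frac{t^2(t-T)}{T^2}\,\dot z(T)$$
has the same value and derivative as $z$ at both ends. Thus $x=z-h$ lies in $H^2_0$, and \eqref{almost}, applied for both $n$ and $k$, gives
$$\|\ddot z\|_2^2=(\ddot y^n-\ddot y^k,\ddot x)+(\ddot z,\ddot h)\le(\epsilon_n+\epsilon_k)\|\ddot x\|_2+2C\|x\|_2+\|\ddot z\|_2\|\ddot h\|_2.$$
Let $n,k\to\infty$. Then $z\to0$ in $C^1$, so $h\to0$ in $C^2$ and $\|x\|_2\to0$, while $\|\ddot z\|_2$ and $\|\ddot x\|_2$ remain bounded. All three terms on the right tend to zero. Hence $\{\ddot y^n\}$ is a Cauchy sequence, and converges in $L^2$.

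Finally, cover $[0,T]$ by finitely many closed intervals $I$, each of which the limit curve $q$ maps into a chart. For large $n$ the sets $q^n(I)$ lie in a fixed compact subset of that chart, where \eqref{christoffel} and \eqref{development} give
\begin{equation}\label{chart}
\ddot q^n=P^n\ddot y^n-\Gamma_{q^n}(\dot q^n,\dot q^n).
\end{equation}
Here $\ddot y^n$ converges in $L^2$, and $P^n$, $q^n$, $\dot q^n$ converge uniformly. So $\ddot q^n$ converges in $L^2(I;\R^m)$. Therefore $q\in\Omega$ and $q^n\to q$ in $\Omega$.\hfill$\square$

\begin{remark}
The function $x$ gives the components of a tangent vector at $q^n$ and of another at $q^k$. It is not a variation of the development, and the map $q\mapsto y$ is never differentiated. The product structure of $M$ and the special form of $U$ play no role either. The proof applies to \eqref{JU} for any complete $M$ and any non-negative $C^1$ function $U$, and so covers obstacle avoidance and Riemannian cubics as well.
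\end{remark}

In \cite{GC}, minimizers are deduced from the Palais-Smale condition and the metric completeness of $\Omega$. We can dispense with the latter by applying the direct method, as in \cite{GGP1, GC2}, to the identity \eqref{chart}.

\begin{corollary}\label{existence}
The action $J$ attains its infimum on $\Omega$. Every critical point of $J$, and in particular every minimizer, is of class $C^4$ and satisfies
\begin{equation}\label{EL}
\frac{D^3\dot q_i}{dt^3}+R\Big(\frac{D\dot q_i}{dt},\dot q_i\Big)\dot q_i=-\frac12\sum_{j\in\mathcal{N}_i}\grad_1V_{ij}(q_i,q_j),\qquad i=1,\dots,s,
\end{equation}
where $\grad_1$ is the gradient in the first argument. It is smooth if the potentials are smooth.
\end{corollary}

\textit{Proof:} Since $M$ is connected, $\Omega$ is not empty. Apply Lemma \ref{compactness} to a minimizing sequence, and let $P^\infty$ be the limit of the frames, which is again a family of isometries. Along a further subsequence, $\ddot y^n$ converges weakly in $L^2$ to some $u$. By \eqref{chart}, $\ddot q^n$ converges weakly to $P^\infty u-\Gamma_q(\dot q,\dot q)$ on each interval $I$. Hence $q\in\Omega$ and $\frac{D\dot q}{dt}=P^\infty u$, so that
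$$J(q)=\frac12\|u\|_2^2+\int_0^TU(q)\,dt\le\liminf_{n\to\infty}J(q^n)=\inf_\Omega J.$$

At a critical point, \eqref{dJ} says that $y^{(4)}=-f$ in the sense of distributions. As $f\in L^2$, we get $y\in H^4\subset C^3$. Then $f$ is continuous, and so $y\in C^4$. In a chart, the pair $(q,P)$ solves $\dot q=P\dot y$, $\dot P=-\Gamma_q(P\dot y,P)$, and is therefore $C^l$ whenever $y$ is. Thus $q\in C^4$, and the equation $Py^{(4)}=-Pf$ is \eqref{EL}, by the symmetry of the potentials. If $U$ is smooth, then $y\in C^l$ implies $f\in C^{l-2}$ and hence $y\in C^{l+2}$, so $q$ is smooth.\hfill$\square$

\begin{remark}
Corollary \ref{existence} differs from \cite[Corollary 1]{GC} in two details. The factor $\frac12$ in \eqref{EL} is the one dictated by the normalization \eqref{J}. Also, minimizers need not be smooth when the potential is only $C^1$. Take two agents on $\R$ with $V_{12}(p_1,p_2)=|p_1-p_2|^{3/2}$, and a solution $w$ of $w^{(4)}=-\frac32|w|^{1/2}\operatorname{sgn}w$ on $[0,T]$ with $w(T/2)=0$ and $\dot w(T/2)=1$. The curve $(w/2,-w/2)$ solves \eqref{EL}. Since $J$ is strictly convex here, it is the unique minimizer for its boundary data. It is not of class $C^5$.
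\end{remark}

\section{Application to the Collision Avoidance Task}\label{Sec: avoidance}

We close with the safety guarantee of \cite[Proposition 2]{GC}. The argument is that of Goodman and Colombo, with \eqref{speed} as the speed bound.

For each edge, fix tolerances $0<r_{ij}<r_{ij}^\ast<R_{ij}$ and positive constants $V_{ij}^-$ and $V_{ij}^\ast$. Assume that $V_{ij}>V_{ij}^\ast$ at pairs of points closer than $r_{ij}^\ast$, and that $V_{ij}<V_{ij}^-$ at pairs farther apart than $R_{ij}$. Let $\gamma\in\Omega$ be a reference trajectory, with $d(\gamma_i,\gamma_j)>R_{ij}$ for all edges and $\|\frac{D\dot\gamma_i}{dt}\|\le a_i$ for all agents throughout $[0,T]$. Writing $v_i^0$ for the initial velocity of agent $i$, set
$$c:=T\sum_{i=1}^s\Big[a_i^2+\sum_{j\in\mathcal{N}_i}V_{ij}^-\Big],\qquad\rho_i:=\|v_i^0\|+\sqrt{cT}.$$

\begin{proposition}\label{safety}
Suppose that $V_{ij}^\ast>\frac{c(\rho_i+\rho_j)}{2(r_{ij}^\ast-r_{ij})}$ for every edge. Then each minimizer $q$ of $J$ satisfies $d(q_i(t),q_j(t))\ge r_{ij}$ for all $(i,j)\in\mathcal{E}$ and $t\in[0,T]$.
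\end{proposition}

\textit{Proof:} We have $2J(q)\le2J(\gamma)\le c$. Each edge appears twice in \eqref{J}, so $\int_0^T\|\frac{D\dot q_i}{dt}\|^2dt\le c$ and $\int_0^TV_{ij}(q_i,q_j)\,dt\le c$. The estimate \eqref{speed}, applied in $Q$, gives $\|\dot q_i\|\le\rho_i$. The function $d(q_i,q_j)$ is therefore $(\rho_i+\rho_j)$-Lipschitz, and it exceeds $r_{ij}^\ast$ at both ends of $[0,T]$. If it fell below $r_{ij}$ at some instant, it would stay below $r_{ij}^\ast$ for a time of at least $(r_{ij}^\ast-r_{ij})/(\rho_i+\rho_j)$ on each side of that instant. This would give $2V_{ij}^\ast(r_{ij}^\ast-r_{ij})/(\rho_i+\rho_j)\le c$, contrary to the hypothesis.\hfill$\square$

\vspace{.2cm}

The statement in \cite{GC} has the larger number $\sqrt{cT}+\sqrt{cT+\|v_i^0\|^2}$ in place of $\rho_i$, so it follows from Proposition \ref{safety}.

\begin{thebibliography}{99}

\bibitem{BCC} A. Bloch, M. Camarinha and L. Colombo, \textit{Variational obstacle avoidance problem on Riemannian manifolds}, arXiv:1703.04703 (2017).

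\bibitem{CS} P. Crouch and F. Silva Leite, \textit{The dynamic interpolation problem: on Riemannian manifolds, Lie groups, and symmetric spaces}, J. Dynam. Control Systems 1 (1995), 177--202.

\bibitem{FSSM} N. Freches, H. Schumacher, D. Steenebr\"ugge and H. von der Mosel, \textit{On the Palais-Smale condition in geometric knot theory}, arXiv:2505.02719 (2025).

\bibitem{GGP1} R. Giamb\`o, F. Giannoni and P. Piccione, \textit{An analytical theory for Riemannian cubic polynomials}, IMA J. Math. Control Inform. 19 (2002), 445--460.

\bibitem{GGP2} R. Giamb\`o, F. Giannoni and P. Piccione, \textit{Optimal control on Riemannian manifolds by interpolation}, Math. Control Signals Systems 16 (2004), 278--296.

\bibitem{GC} J. R. Goodman and L. J. Colombo, \textit{Variational collision avoidance on Riemannian manifolds}, arXiv:2104.04285 (2021).

\bibitem{GC2} J. R. Goodman and L. J. Colombo, \textit{Variational obstacle avoidance with applications to interpolation problems in hybrid systems}, arXiv:2108.13238 (2021).

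\bibitem{HW} H. Hardering and B. Wirth, \textit{Quartic $L^p$-convergence of cubic Riemannian splines}, arXiv:2012.08289 (2020).

\bibitem{HSL} K. H\"uper and F. Silva Leite, \textit{On the geometry of rolling and interpolation curves on $S^n$, $SO_n$, and Grassmann manifolds}, J. Dyn. Control Syst. 13 (2007), 467--502.

\bibitem{JK} P. E. Jupp and J. T. Kent, \textit{Fitting smooth paths to spherical data}, J. Roy. Statist. Soc. Ser. C 36 (1987), 34--46.

\bibitem{KN} S. Kobayashi and K. Nomizu, \textit{Foundations of Differential Geometry, Vol. I}, Interscience, 1963.

\bibitem{LS1} J. Langer and D. A. Singer, \textit{Curve straightening and a minimax argument for closed elastic curves}, Topology 24 (1985), 75--88.

\bibitem{LS2} J. Langer and D. A. Singer, \textit{Curve-straightening in Riemannian manifolds}, Ann. Global Anal. Geom. 5 (1987), 133--150.

\bibitem{NHP} L. Noakes, G. Heinzinger and B. Paden, \textit{Cubic splines on curved spaces}, IMA J. Math. Control Inform. 6 (1989), 465--473.

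\bibitem{Palais} R. S. Palais, \textit{Morse theory on Hilbert manifolds}, Topology 2 (1963), 299--340.

\bibitem{Sasaki} S. Sasaki, \textit{On the differential geometry of tangent bundles of Riemannian manifolds}, T\^ohoku Math. J. 10 (1958), 338--354.

\bibitem{Schrader} P. Schrader, \textit{Existence of variationally defined curves in complete Riemannian manifolds}, arXiv:1312.5414 (2013).

\bibitem{Struwe} M. Struwe, \textit{Variational Methods}, 4th ed., Springer, 2008.

\end{thebibliography}

\end{document}
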